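# Global Convergence of Breiman's Hinge-Finding Algorithm from a Random Split

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Breiman's hinge-finding algorithm (HFA), which fits the maximum of two affine functions by repeatedly splitting the data with a hyperplane and running least squares on each side. It is the two-piece case of alternating minimization for max-affine regression. Existing guarantees require a start close to the truth. We prove global convergence for Gaussian covariates. First, we derive an explicit population update and an exact recurrence for the angle to the true hinge. These show that the population iteration converges from every start that is not exactly orthogonal to the truth, and that the time to reach quadratic convergence depends on neither the dimension nor the initial correlation. We then analyze the unmodified algorithm on one reused sample. For every fixed $\delta>0$, a random split and $n\ge d^{1+\delta}$ observations give error $O(\sigma\sqrt{d/n})$ in $\log_2\log n+O(1)$ iterations, with exact recovery when there is no noise.

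## 1 Introduction

A hinge is the maximum of two affine functions. We consider the regression model

$$y=\max\{\ell_1^*(x),\ell_2^*(x)\}+\sigma\varepsilon=\ell^*(x)+|u^*(x)|+\sigma\varepsilon, \tag{1}$$

where $x\in\mathbb R^d$, $\ell^*=(\ell_1^*+\ell_2^*)/2$ and $u^*=(\ell_1^*-\ell_2^*)/2$. The model includes a ReLU neuron with arbitrary bias and real phase retrieval.

Breiman [1] proposed a method for (1) that has no tuning parameters. Choose a hyperplane, fit an affine function on each side, and move the hyperplane to where the two fits agree. Pucar and Sjöberg [2] observed that this is an undamped Newton method, which need not converge. The question we address is whether it finds the true hinge from an uninformed start when the model is correct.

**Related Works.** Magnani and Boyd [3] proposed the corresponding iteration for any number of pieces, with random restarts. The closest result is that of Ghosh, Pananjady, Guntuboyina and Ramchandran [4]. They proved local linear convergence under random design and supplied the starting point by a spectral method followed by random search. Kim and Lee [5] proved local guarantees for gradient methods. To our knowledge, no global guarantee for HFA was known under multivariate Gaussian design, even at the population level.

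More is known for phase retrieval and symmetric mixed regression, where the fit has neither an intercept nor a separate linear part. Kwon et al. [6] proved global convergence of EM by tracking an angle. Luo and Hashemi [7] found the exact noiseless recurrence for that angle and showed that the iterates lie on a cycloid. Chandrasekher, Pananjady and Thrampoulidis [8] analyzed random starts with fresh samples in each iteration. For alternating minimization in complex phase retrieval with one reused sample, Zhang [9] required about $d^{3/2}$ observations. Random starts are also understood for gradient descent [10] and message passing [11]. None of these iterations is HFA, whose hyperplane can translate as well as rotate.

Our treatment of sample reuse uses the Gaussian conditioning method of Bolthausen [12] and Bayati and Montanari [13]. Non-asymptotic forms of that method appear in Li and Wei [14].

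**Contributions.**

- We derive the population update and an angle recurrence for arbitrary true and current offsets.
- We prove global, eventually quadratic, population convergence.
- We prove convergence from a random split without resampling when $n\ge d^{1+\delta}$. The exponent $1$ cannot be lowered.

## 2 Problem Setup

**Notation.** Put $\tilde x=(1,x)$ and identify an affine function with its coefficient vector. Norms are Euclidean or operator norms. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\gamma=d/n$ and $\zeta=\sqrt\gamma\log n$. Constants never depend on $n$ or $d$, and $\tilde O$ hides fixed powers of $\log n$.

**Assumption 2.1.** The samples are i.i.d. from (1), with independent $x\sim N(0,I_d)$ and $\varepsilon\sim N(0,1)$.

**Assumption 2.2.** The two pieces have different slopes. After rescaling $y$, we have $u^*(x)=\langle\theta,x\rangle-b$ with $\|\theta\|=1$.

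**HFA Updates.** For a nonconstant affine function $u$, let

$$(L_n(u),M_n(u))=\arg\min_{\ell,v\ \text{affine}}\ \sum_{i=1}^n\big(y_i-\ell(x_i)-\operatorname{sgn}(u(x_i))\,v(x_i)\big)^2 .$$

The fits on the two sides are $L_n\pm M_n$. The algorithm iterates $\ell^{t+1}=L_n(u^t)$ and $u^{t+1}=M_n(u^t)$. Replacing the sum by an expectation defines the population updates $L$ and $M$.

Adding an affine function to $y$ shifts $L_n$ by that function and leaves $M_n$ unchanged, so the proofs take $\ell^*=0$. Also $M_n(-u)=-M_n(u)$, and likewise for $M$.

**Trajectory-Relevant Quantities.** Write $u$ as a positive multiple of $\langle w,x\rangle-\tau$ with $\|w\|=1$. Its *offset* is $\tau$, its *correlation* is $\rho=\langle w,\theta\rangle$, and its *angle* is $\varphi=\arcsin|\rho|$. By oddness, the population analysis may assume $\rho\ge0$.

## 3 Population Updates

The update is a mixture of one-dimensional updates. Fix $\tau$ and let $X\sim N(0,1)$. Let $\mathbb P_\pm$ be its laws conditioned on $X>\tau$ and on $X<\tau$, with means $\mu_\pm$. For a knot $k$, write

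$$h_k(X)=a(k)\,(X-m(k))$$

for half the difference between the least squares lines of $|X-k|$ under $\mathbb P_+$ and $\mathbb P_-$. Set $a_0(k)=\mathbb P_+(X>k)$ for $k\ge\tau$, and $a_0(k)=\mathbb P_-(X<k)$ otherwise.

**Theorem 3.1 (Population Update).** Let $\rho\in(0,1]$ and $K\sim N(b/\rho,(1-\rho^2)/\rho^2)$. Put $A=\mathbb Ea(K)$, $B=\mathbb Ea_0(K)$ and $\bar m=\mathbb E[a(K)m(K)]/A$. Then

$$M(u)(x)=\langle B\theta+\rho(A-B)w,\ x\rangle-\rho A\bar m. \tag{2}$$

Moreover, $0<a_0(k)\le a(k)\le1$ and $m(k)\in[\mu_-,\mu_+]$. If $k\ne\tau$, then $m(k)$ lies strictly between $\tau$ and $k$.

At $\rho=0$ the two population fits coincide, so there is no next hyperplane.

**Special case.** Let $b=\tau=0$ and write $\theta=w\sin\varphi+w^\perp\cos\varphi$. The classical identities

$$\mathbb E|\langle w,x\rangle\langle\theta,x\rangle|=\tfrac2\pi(\varphi\sin\varphi+\cos\varphi),\qquad \mathbb E\operatorname{sgn}(\langle w,x\rangle\langle\theta,x\rangle)=\tfrac2\pi\varphi$$

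show that the new slope is

$$\frac{2(\varphi\sin\varphi+\cos\varphi-1)}{\pi-2}\,w+\frac{2\varphi\cos\varphi}{\pi}\,w^\perp .$$

Without intercepts, the first coefficient would be $\frac2\pi(\varphi\sin\varphi+\cos\varphi)$. That is the cycloid map of [7], whose recurrence $\tan\varphi'=\tan\varphi+\varphi\sec^2\varphi$ only doubles a small angle. With intercepts, the first coefficient is $O(\varphi^2)$, so a nearly orthogonal start is sent almost directly to $\theta$.

## 4 Population Level Analysis

**Theorem 4.1 (Population Level Convergence).** For every $b$ and $R$ there is $t_0=t_0(b,R)$ with the following property. If $\rho^0\ne0$ and $|\tau^0|\le R$, the population iterates satisfy

$$\|u^t-\operatorname{sgn}(\rho^0)u^*\|+\|\ell^t-\ell^*\|\le 2^{-2^{\,t-t_0}}\qquad(t\ge t_0).$$

HFA is equivariant under invertible affine changes of the covariates. Global population convergence therefore holds for every nondegenerate Gaussian design, with $\rho^0$ measured after whitening.

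**Proof Sketch of Theorem 4.1.** The angle improves at a uniform rate while the offset is bounded, and large offsets cannot grow. The limiting dynamics is then one-dimensional, and Theorem 3.1 moves the offset toward $b$. The following propositions supply these steps and the final rate.

**Proposition 4.2 (Recurrence Relation).** For $0<\rho<1$ and $\nu=B/A$, the next angle satisfies

$$\tan\varphi'=\frac{\tan\varphi+\nu\cot\varphi}{1-\nu}\in(0,\infty].$$

If $|\tau|\le R$ and $\rho\in(0,1]$, then $\nu\ge c$ and the slope of $M(u)$ has norm at least $c\rho$, where $c=c(b,R)>0$.

**Proposition 4.3 (Bounded Offsets).** The next offset satisfies $|\tau'|\le|\tau|+1$. There is $R_0(b)$ such that $|\tau'|\le|\tau|$ whenever $|\tau|\ge R_0$.

**Proposition 4.4 (Quadratic Convergence Rate).** There are $c,C>0$, depending only on $b$, such that $\|u-u^*\|\le c$ implies

$$\|M(u)-u^*\|+\|L(u)-\ell^*\|\le C\|u-u^*\|^2 .$$

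## 5 Finite-sample Level Analysis

**Theorem 5.1 (Convergence at Finite-sample Level).** Fix $b\in\mathbb R$, $\sigma\ge0$ and $\delta>0$, and let $n\ge d^{1+\delta}$. Start from $u^0(x)=\langle w^0,x\rangle$, where $w^0$ is uniform on the sphere and independent of the data. Use the same $n$ samples in every iteration. There is $C=C(b,\sigma,\delta)$ such that, with probability $1-o(1)$ as $d\to\infty$, all iterates are well defined and

$$\min_\pm\|u^t\pm u^*\|+\|\ell^t-\ell^*\|\le C\sigma\sqrt{d/n}\qquad\text{for all }t\ge\log_2\log n+C .$$

In particular, recovery is exact when $\sigma=0$. The error has the same order as that of least squares with the true partition known.

**Proof Sketch of Theorem 5.1.** Uniform concentration controls the iteration once $|\rho|\gg\zeta$.

**Proposition 5.2 (Statistical Error).** Fix $R$. With probability $1-o(1)$, we have $\|M_n(u)-M(u)\|\le C\zeta$ for all $u$ with $|\tau|\le R$. On the same event, $e=\|u-u^*\|\le c$ implies

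$$\|M_n(u)-u^*\|+\|L_n(u)-\ell^*\|\le C(e+\zeta)e+C\sigma\sqrt\gamma .$$

A random start has $|\rho|\approx d^{-1/2}$, so this bound alone would require $n\gg d^2$. For smaller $n$, the early directions consist mostly of noise from the very data to which they are then applied. To follow them, write $u^t$ as a positive multiple of

$$\alpha_t+\kappa_t\langle\theta,x\rangle+\langle\bar w_t,x\rangle,\qquad \bar w_t\perp\theta,\quad\|\bar w_t\|=1 .$$

Thus $|\kappa_t|=\tan\varphi^t$. Put $\eta_t=d^{-1/2}+\max_{j\le t}(|\alpha_j|+|\kappa_j|)$.

**Proposition 5.3 (Growth under Sample Reuse).** Fix an integer $T$. With probability $1-o(1)$, every $t\le T$ with $\eta_t\le\sqrt\gamma\log^3n$ satisfies

$$\kappa_{t+1}=c_t\,\kappa_t/\sqrt\gamma+\tilde O(\eta_t),\qquad \alpha_{t+1}=\tilde O(\eta_t),$$

where the random numbers $c_t$ lie between two positive constants.

Sample reuse produces corrections of size $\sqrt\gamma$, which can be far larger than the signal. We show that these corrections nearly respect the symmetry $u\mapsto-u$. Their contribution to the odd quantities $\alpha_t$ and $\kappa_t$ therefore nearly cancels.

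The proof of Theorem 5.1 then has three stages. Proposition 5.3 gives $|\rho|\gg\zeta$ in $O(1/\delta)$ iterations. The population dynamics gives a small constant error in $O(1)$ more. The local bound in Proposition 5.2 finishes the proof.

## 6 Conclusion

For Gaussian covariates, HFA needs no spectral initialization, damping or resampling. Our constants are not explicit and deteriorate as $\delta\to0$, so we have not shown that $n=O(d)$ suffices. That question remains open, as does the behavior of random starts with three or more pieces.

# Appendix

- Appendix A proves two auxiliary lemmas.
- Appendix B derives the population update.
- Appendix C proves the population results.
- Appendix D proves the finite-sample results.

## A Lemmas: Wedges and Uniform Concentration

If $|\tau|\le R$, then $\mathbb E[1_H\tilde x\tilde x^\top]\succeq c_RI$ for either side $H$ of the hyperplane. Indeed, after a rotation this matrix consists of a positive definite $2\times2$ block, continuous in $\tau$, and the block $\mathbb P(H)I$.

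**Lemma A.1.** Let $u'$ have unit slope and offset at most $R$ in absolute value. Suppose $e=\|u-u'\|\le1/2$, and let $W$ be the set where $u$ and $u'$ have different signs. Then $\|\mathbb E1_W\tilde x\tilde x^\top\|\le C_Re$.

*Proof.* Write $u=(1+c)u'+D$, where $|c|\le e$, $\|D\|\le C_Re$, and $D(x)$ is independent of $u'(x)$. On $W$ we have $|u'|\le2|D|$. For a unit vector $v$, we have $\langle v,\tilde x\rangle^2\le C_R(1+u'^2)(1+\xi^2)$ for a standard normal $\xi$ such that $(D,\xi)$ is independent of $u'$. The density of $u'$ at $s$, multiplied by $1+s^2$, is bounded. Integrating over $u'$ first gives the bound $C_R\mathbb E[|D|(1+\xi^2)]\le C_R'e$. ∎

**Lemma A.2.** Let $n\ge d$. With probability $1-Ce^{-d}$, every intersection $H$ of two halfspaces satisfies

$$\Big\|\frac1n\sum_i1_H(x_i)\tilde x_i\tilde x_i^\top-\mathbb E1_H\tilde x\tilde x^\top\Big\|\le C\zeta,\qquad\Big\|\frac1n\sum_i1_H(x_i)\varepsilon_i\tilde x_i\Big\|\le C\sqrt\gamma .$$

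*Proof.* By a $1/4$-net of size $9^{d+1}$, it suffices to treat one unit vector $v$ with failure probability $Ce^{-10d}$. Put $\xi_i=\langle v,\tilde x_i\rangle$. The sets $H$ have VC dimension $O(d)$, so their $L^2$ covering numbers at radius $s$ are at most $(C/s)^{Cd}$ under every probability measure.

Split $\xi_i^2$ at the level $J=C\log n$. For $\min(\xi_i^2,J)$, symmetrization, Dudley's bound and the bounded differences inequality give uniform deviation $CJ\sqrt\gamma$. The remainder satisfies $\mathbb E\exp((\xi_i^2-J)_+/4)\le1+1/n$. Its mean is therefore $O(1/n)$, and its sum over $i$ is $O(d)$ with the required probability.

For the second bound, condition on the covariates. Dudley's bound and Gaussian concentration give $\sup_H|\sum_i1_H(x_i)\varepsilon_i\xi_i|\le C(d\sum_i\xi_i^2)^{1/2}$. Finally, $\sum_i\xi_i^2\le Cn$ with the required probability. ∎

## B Proof for the Population Update

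*Proof of Theorem 3.1.* Write $\theta=\rho w+\bar\rho w^\perp$ with $\bar\rho=\sqrt{1-\rho^2}$, and put $X=\langle w,x\rangle$ and $Y=\langle w^\perp,x\rangle$. Then $u^*=\rho(X-K)$ with $K=(b-\bar\rho Y)/\rho$.

On either side of the hyperplane, $Y$ and the remaining coordinates are standard normal and independent of $X$. The fit is therefore the least squares line of $\rho\,\mathbb E_K|X-K|$ plus a multiple of $Y$. By Gaussian integration by parts, that multiple is $\bar\rho\,\mathbb E_\pm\operatorname{sgn}(X-K)$. Since $\frac12(\mathbb E_+-\mathbb E_-)\operatorname{sgn}(X-k)=a_0(k)$, we obtain

$$M(u)=\rho A(X-\bar m)+\bar\rho BY, \tag{3}$$

which is (2).

For the remaining claims, the case $k=\tau$ is immediate, and by reflection we may take $k>\tau$. Since $|X-k|=(k-X)+2(X-k)_+$, the function $h_k$ is the least squares line of $(X-k)_+$ under $\mathbb P_+$. Integration by parts gives $a(k)=\int_k^\infty\tilde p$, where $\tilde p$ is the probability density on $(\tau,\infty)$ given by

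$$\tilde p(x)\propto\int_x^\infty(s-\mu_+)\phi(s)\,ds=\phi(x)\Big(1-\mu_+\frac{1-\Phi(x)}{\phi(x)}\Big).$$

The Mills ratio is decreasing and $\mu_+>0$, so $\tilde p/\phi$ is increasing. Hence $\tilde p$ stochastically dominates $\mathbb P_+$, and $a_0(k)\le a(k)\le1$.

The residual $(X-k)_+-h_k(X)$ is nonzero and orthogonal to affine functions, so it changes sign at least twice on $(\tau,\infty)$. It is convex with a single kink at $k$. It is therefore positive at $\tau$ and negative at $k$, which gives $\tau<m(k)<k$. Finally, $h_k(\mu_+)=\mathbb E_+(X-k)_+>0$ gives $m(k)<\mu_+$. ∎

## C Proofs for Results at the Population Level

For $\rho<1$, the density of $K$ is $p(k)=(\rho/\bar\rho)\,\phi((\rho k-b)/\bar\rho)$. The integral $\int_\tau^\infty a(k)\,dk$ is the least squares slope of $(X-\tau)^2/2$ under $\mathbb P_+$, so it is locally bounded in $\tau$. It is $O(1/\tau)$ as $\tau\to\infty$, because $\tau(X-\tau)$ converges with all moments to an exponential variable. By reflection, $\int_{\mathbb R}a$ is also locally bounded.

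*Proof of Proposition 4.2.* The slope in (3) has component $\rho^2A+\bar\rho^2B$ along $\theta$ and an orthogonal component of norm $\rho\bar\rho(A-B)$. Their ratio gives the recurrence. The norm of the slope is at least $B$.

It remains to show $c\rho\le B\le A\le C\rho$. If $\rho\le1/2$, then $p\le\rho$ everywhere and $p\ge c\rho$ on $[-1,1]$, where also $a_0\ge c$. If $\rho\ge1/2$, then $A\le1$ and $\mathbb P(|K|\le2|b|+2)\ge1/2$, so $B\ge c$. ∎

*Proof of Proposition 4.3.* By (3), $|\tau'|\le|\bar m|$. The first claim follows from $\bar m\in[\mu_-,\mu_+]$ and $|\mu_\pm|\le|\tau|+1$.

For the second, reflect so that $\tau$ is large and positive. Then $\bar m\ge\mu_-\ge-1$, so it suffices to prove $\mathbb Eh_K(\tau)=A(\tau-\bar m)\ge0$. For $k<\tau$ we have $h_k(\tau)\ge0$, which settles the case $\rho=1$.

For $k<\tau$, the function $h_k$ equals $X-k$ minus the least squares line of $(X-k)_+$ under $\mathbb P_-$. When $k\in[\tau/2,3\tau/4]$, the coefficients of that line are $O(e^{-c\tau^2})$, so $h_k(\tau)\ge\tau/5$. For $k>\tau$ we have $h_k(\tau)\ge-a(k)$. Therefore

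$$\mathbb Eh_K(\tau)\ge\frac{\tau^2}{20}\inf_{[\tau/2,3\tau/4]}p-\frac C\tau\sup_{[\tau,\infty)}p .$$

If $b/\rho\le\tau/2$, the infimum is at least the supremum. Otherwise $\rho<2b/\tau\le1/2$ and $|\rho k-b|\le b$ on $[0,\tau]$, so the infimum is at least $e^{-b^2}\max p$. In both cases the right side is nonnegative for $\tau\ge R_0(b)$. ∎

*Proof of Proposition 4.4.* Put $s=\operatorname{sgn}u$, and let $W$ be the set where $s\ne\operatorname{sgn}u^*$. Then $|u^*|=su^*+2|u^*|1_W$. The error $(L-\ell^*,M-u^*)$ is thus the least squares coefficient vector of $2|u^*|1_W$. On $W$ we have $|u^*(x)|\le|u(x)-u^*(x)|$. The Gram matrix is bounded below, so Cauchy–Schwarz bounds the error by

$$C\,\|\mathbb E1_W\tilde x\tilde x^\top\|\;\|u-u^*\| .$$

Apply Lemma A.1. ∎

*Proof of Theorem 4.1.* Enlarge $R$ so that $R\ge R_0+1$. By Proposition 4.3, all offsets stay in $[-R,R]$. By Proposition 4.2, $\tan\varphi^1\ge2\sqrt c$ and $\cot\varphi^{t+1}\le(1-c)\cot\varphi^t$.

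The pair $(\rho,\tau)$ evolves by a continuous map $\mathcal T$ that does not depend on $d$. After one step it lies in a compact forward-invariant set $\mathcal K=[\rho_1,1]\times[-R,R]$, where $\rho_1=\rho_1(b,R)>0$, and $\rho^t\to1$.

The limit set $\Omega$ of an orbit in $\mathcal K$ is compact, lies in $\{\rho=1\}$, and satisfies $\mathcal T\Omega=\Omega$. At $\rho=1$ the next offset is $m(b)$, which is strictly closer to $b$ unless $\tau=b$. Apply this to a preimage in $\Omega$ of a point that maximizes $|\tau-b|$ on $\Omega$. It follows that $\Omega=\{(1,b)\}$.

Proposition 4.4 gives arbitrarily small forward-invariant open neighborhoods of $(1,b)$. The preimages of such a neighborhood under $\mathcal T^t$ form an increasing open cover of $\mathcal K$. All orbits therefore enter it within a bounded number of steps. From then on, Proposition 4.4 gives the stated rate. ∎

## D Proofs for Results at the Finite-sample Level

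### D.1 Statistical Error

*Proof of Proposition 5.2.* Lemma A.2 shows that the empirical Gram matrix on each side is within $C\zeta=o(1)$ of its expectation. The same holds for the right side of the normal equations, after splitting according to $\operatorname{sgn}u^*$. This proves the first claim.

For the second, repeat the proof of Proposition 4.4 with empirical averages. The set $W$ is a union of two intersections of two halfspaces, so its empirical Gram matrix has norm at most $C(e+\zeta)$. The noise contributes at most $C\sigma\sqrt\gamma$. ∎

### D.2 Growth under Sample Reuse

We prove Proposition 5.3. Constants may depend on $b,\sigma,\delta,T$. The statement is empty unless $d^{-1/2}\le\sqrt\gamma\log^3n$, so assume $n\le d^3$.

Rotate so that $x_i=(z_i,G_i)$ with $z_i=\langle\theta,x_i\rangle$, and let $G$ have rows $G_i$. Replace $y_i$ by its residual $r_i$ from the population affine fit, which leaves $M_n$ unchanged. Then $G$ is independent of $(z,r)$, each $r_i$ is sub-Gaussian with positive variance, and

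$$\mathbb Er=\mathbb E[zr]=0,\qquad\mathbb E[z^2r]=\mathbb E[(z^2-1)|z-b|]=2\phi(b). \tag{4}$$

Products of vectors in $\mathbb R^n$ are entrywise, and $[a]$ denotes the average of the entries of $a$.

**Step 1: A program with boundedly many matrix–vector products.** Given the signs $s=s_t$ and the direction $\bar w_t$, define

$$Z=(1,\ z,\ G,\ s,\ sz,\ \operatorname{diag}(s)G),\qquad \kappa^\circ=\frac{[szr]}{\sqrt\gamma},\qquad \mathbf b=\frac1nZ^\top\Big(\frac r{\sqrt\gamma}-\kappa^\circ sz\Big).$$

Write coefficient vectors in the same order as $\mathbf c=(c_1,c_2,\lambda,\alpha,\kappa,\beta)$. If $\mathbf c$ solves $(Z^\top Z/n)\mathbf c=\mathbf b$, the next HFA iterate is $\sqrt\gamma\,(\alpha,\kappa^\circ+\kappa,\beta)$.

Let $\Sigma$ be the population Gram matrix for the signs $\operatorname{sgn}\langle\bar w_t,G_i\rangle$. It is the identity, except for an off-diagonal entry $\sqrt{2/\pi}$ within each of the pairs $(c_1,\langle\bar w_t,\beta\rangle)$ and $(\alpha,\langle\bar w_t,\lambda\rangle)$. In particular $\|\Sigma^{-1}\|=O(1)$. Starting from zero, the program performs $\lceil100/\delta\rceil$ steps of

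$$\mathbf c\leftarrow\mathbf c+\Sigma^{-1}\big(\mathbf b-Z^\top Z\mathbf c/n\big). \tag{5}$$

Its first product in each HFA iteration is $G^\top(sr)$. After (5) it sets

$$(\alpha_{t+1},\kappa_{t+1},\bar w_{t+1})=\frac{(\alpha,\kappa^\circ+\kappa,\beta)}{\|\beta\|},\qquad f_{t+1}=G\bar w_{t+1}+\alpha_{t+1}+\kappa_{t+1}z .$$

The new signs are $s_{t+1}=\operatorname{sgn}f_{t+1}$, except at the $J$ rows with smallest $|f_{t+1}|$. Those signs are read from a fixed *advice string*. The constant $J$ is chosen below. The program starts from $f_0=G\bar w_0+\kappa_0z$ and $s_0=\operatorname{sgn}f_0$, and undefined operations are completed arbitrarily.

There are only constantly many advice strings, so the events in Step 2 hold for all of them at once. We will show that one string reproduces the signs of HFA exactly. For that string, the program's $\alpha_t,\kappa_t,\bar w_t$ are within $n^{-9}$ of those of HFA, and we use the same symbols for both.

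**Step 2: Gaussian representation.** Condition on $(z,r,u^0)$. Orthonormalize the vectors to which $G$ and $G^\top$ are applied, obtaining right queries $q_k$ and left queries $p_l$. If a vector is already in the span of earlier queries, make an arbitrary new query. We also apply $G$ to every vector of $\mathbb R^{d-1}$ that the program computes. The number $N$ of right queries is a constant independent of $J$.

Given the earlier answers, $G$ remains standard Gaussian between the orthogonal complements of the earlier queries. On an enlarged probability space there are therefore standard Gaussian vectors $g_k\in\mathbb R^n$ and $\xi_l\in\mathbb R^{d-1}$, each independent of everything before its query, such that

$$Gq_k-g_k\in\operatorname{span}\{\text{earlier }p_l\},\qquad G^\top p_l-\xi_l\in\operatorname{span}\{\text{earlier }q_k\}. \tag{6}$$

Put $\Gamma=\sum_kg_kq_k^\top$, $\Xi=\sum_l\xi_lp_l^\top$ and $\Delta=\sum_{l,k}\Delta_{lk}p_lq_k^\top$. Here $\Delta_{lk}=-\langle p_l,g_k\rangle$ if $p_l$ precedes $q_k$, and $\Delta_{lk}=-\langle\xi_l,q_k\rangle$ otherwise. Each $\Delta_{lk}$ is standard normal. For $v$ and $a$ in the right and left spans, (6) gives

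$$Gv=\Gamma v+\Xi^\top v+\Delta v,\qquad G^\top a=\Xi a+\Gamma^\top a+\Delta^\top a. \tag{7}$$

The rows $\omega_i=(z_i,r_i,g_{1i},\dots,g_{Ni})$ are i.i.d. in a fixed dimension. The following events hold with probability $1-o(1)$.

- **(E1)** The quantities $\|\Delta\|$, $\|\Xi^\top\bar w_0\|$ and $\max_i\|\omega_i\|$ are $\tilde O(1)$. On the left span, $\Xi^\top\Xi=dI+\tilde O(\sqrt d)$.
- **(E2)** Whenever $G^\top$ is applied to $a$, the distance of $G^\top a$ from the earlier right span is at least $\sqrt d/2$ times the distance of $a$ from the earlier left span.
- **(E3)** Uniformly over polyhedra $H$ with at most $T+2$ facets, the empirical mean of $1_H$ times a monomial of degree at most two in $\omega$ is within $\tilde O(n^{-1/2})$ of its expectation.
- **(E4)** Every slab $|\langle c,(1,\omega)\rangle|\le n^{-2}$, where $\|c\|\le2$ and the $g$-part of $c$ has norm at least $1/2$, contains at most $4N+13$ rows.

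The first two events follow from Gaussian tail bounds. For (E2), project the fresh vector $\xi_l$ off the previously known vectors, whose span has bounded dimension. Event (E3) is the VC inequality after truncation. For (E4), take an $n^{-3}$-net of at most $n^{4N+12}$ coefficient vectors. Each doubled slab has probability $O(n^{-2})$, so it contains $4N+13$ rows with probability $O(n^{-4N-13})$. We set $J=2^{T+1}(4N+13)$.

The rest of the proof is deterministic.

**Step 3: Parity and the induction hypothesis.** Fix $t$ with $\eta=\eta_t\le\sqrt\gamma\log^3n$. List the vectors $v_j\in\mathbb R^{d-1}$ computed so far. Each carries a label, even or odd, and the $\bar w_j$ are odd. Put $Y_j=\Gamma v_j$. We use the following terms, with parities multiplying in the usual way.

- A number is *even* if it is $O(1)$, and *odd* if it is $\tilde O(\eta)$.
- A *term* is a product of some of $s_0,\dots,s_t$ with one of $1,z,r,Y_j$. Each sign vector is odd, the vectors $1,z,r$ are even, and $Y_j$ has the parity of $v_j$.
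- A *form* of a given parity is a linear combination of terms, with coefficients $O(1)$ on terms of that parity and $\tilde O(\eta)$ on the others.
- A vector in $\mathbb R^n$ is *regular* of a given parity if it is within Euclidean distance $\tilde O(1)$ of such a form.

The induction hypothesis has three parts.

- **(H1)** Each $\langle v_j,v_k\rangle$ has the product parity. Also $\Xi^\top v_j=\sqrt\gamma F(v_j)+\tilde O(1)$, where $F(v_j)$ is a form with the parity of $v_j$ that uses only signs computed before $v_j$.
- **(H2)** The Gram matrix of $\bar w_0,\dots,\bar w_t$ is at least $cI$.
- **(H3)** The signs $s_0,\dots,s_t$ are those of HFA. For $j\le t$, with $P_j=\alpha_j+\kappa_jz+\sqrt\gamma F(\bar w_j)$,
$$\|f_j-\Gamma\bar w_j-P_j\|_\infty=\tilde O(n^{-1/2}).$$

At $t=0$ these hold with $F(\bar w_0)=0$.

**Step 4: A model for one row.** Freeze all coefficients and draw a fresh row $\omega$. Then $Y=(Y_j)$ is Gaussian with covariance $Q=(\langle v_j,v_k\rangle)$ and is independent of $(z,r)$. Define the signs of this row recursively by $s_j=\operatorname{sgn}(Y_{\bar w_j}+P_j)$. Each sign pattern corresponds to a polyhedron in $\omega$. We draw three consequences.

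*(a) Averages.* Apply this recursion to the actual rows. By (H3), a first disagreement with the actual signs can occur only at an advised row or in one of boundedly many slabs of probability $\tilde O(n^{-1/2})$. By (E3), there are $\tilde O(\sqrt n)$ such rows. Hence the empirical mean of any product of signs and a monomial of degree at most two in $\omega$ equals its model expectation up to $\tilde O(n^{-1/2})$.

*(b) Equivalence of norms.* Call the set of rows with a given sign pattern a *cell*. Let $V_t$ consist of the vectors that are affine functions of $\omega_i$ on each cell. The coefficients of the $P_j$ are $o(1)$. If they are set to zero, each cell becomes a Gaussian orthant that is independent of $(z,r)$ and, by (H2), has probability at least $c$. By (4), Gaussian anti-concentration and (a), the Gram matrix of $(1,\omega)$ on each actual cell is therefore at least $c'nI$. Thus

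$$a\in V_t\quad\Longrightarrow\quad\text{its cell coefficients are }O(\|a\|/\sqrt n),\ \text{ and }\ \|a\|_\infty=\tilde O(\|a\|/\sqrt n). \tag{8}$$

By (6) and induction on the queries, all left queries and all products $Gv$ made before $s_{t+1}$ is defined lie in $V_t$.

*(c) Symmetry.* Allow $Y$ to have mean $m$. A *statistic* $\mathcal E$ is the model expectation of a product of two terms, or its derivative in one $m_j$, evaluated at $m=0$. Differentiating in $m_j$ multiplies the parity by that of $v_j$.

Statistics have bounded derivatives of every fixed order in $Q$ and in the coefficients of the $P_j$. To see this, fix a sign pattern and condition on $(z,r)$. The vector $U=(Y_{\bar w_j}+P_j)_{j\le t}$ is Gaussian, with covariance bounded below by (H2). The conditional moments of $Y$ given $U$ are polynomials in $(U,z,r)$ whose coefficients are smooth in $m$, $Q$ and the $P_j$. This does not require $Q$ to be invertible. The contribution of the pattern is thus the integral of a polynomial times a nondegenerate Gaussian density over a fixed orthant. Its derivatives are bounded by polynomials in $(z,r)$, which are integrable.

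Keep the equal-parity entries of $Q$ fixed, and divide the other parameters into three groups.

- $o^+$ collects the coefficients of odd terms in the $\sqrt\gamma F(\bar w_j)$. These are $O(\sqrt\gamma)$.
- $o^-$ collects their coefficients of even terms. These are $\tilde O(\sqrt\gamma\,\eta)$.
- $\chi$ collects the $\alpha_j$, the $\kappa_j$ and the mixed-parity entries of $Q$. These are $\tilde O(\eta)$.

Negating all odd $Y_j$ and all signs shows that $\mathcal E(o^+,-o^-,-\chi)=\pm\mathcal E(o^+,o^-,\chi)$, according to the parity of $\mathcal E$. The covariance remains positive semidefinite on the segment between $\chi$ and $-\chi$, and (H2) is unaffected. Taylor's theorem gives

$$\mathcal E\text{ even:}\qquad\mathcal E=\mathcal E(0,0,0)+O(\sqrt\gamma), \tag{9}$$

$$\mathcal E\text{ odd:}\qquad\mathcal E=\mathcal E(0,0,\chi)+\tilde O(\sqrt\gamma\,\eta)=\tilde O(\eta). \tag{10}$$

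In (9), the term linear in $(o^-,\chi)$ vanishes and $\tilde O(\eta^2)=o(\sqrt\gamma)$. In (10), we have $\mathcal E(o^+,0,0)=0$ for every $o^+$, so the error is $O(\|o^-\|+\|o^+\|\|\chi\|)$.

When $o^+=o^-=0$, the conditional mean of $s_t$ given $(z,r)$ is

$$2\Phi(\alpha_t+\kappa_tz)-1=\sqrt{2/\pi}\,(\alpha_t+\kappa_tz)+O\big(\eta^3(1+|z|^3)\big).$$

Combine this with (4), (10), (a) and $n^{-1/2}\le\sqrt\gamma\,\eta$. We obtain

$$[s_tr]=\tilde O(\sqrt\gamma\,\eta),\qquad[s_tzr]=2\sqrt{2/\pi}\,\phi(b)\,\kappa_t+\tilde O(\sqrt\gamma\,\eta). \tag{11}$$

**Step 5: The program preserves parity.** Linear combinations of consistent parity preserve regularity and (H1), and multiplication by $s_t$ preserves regularity. By (7) and (H1), $Gv_j$ is regular with the parity of $v_j$. By (a), (9) and (10), the average $[aa']$ of a product of regular vectors has the product parity.

It remains to treat multiplication by $G^\top$. Let $a$ be a queried regular vector, and let $\Lambda_j$ be the derivative in $m_j$ of the model expectation of its form. The number $\Lambda_j$ has the parity of $a$ times that of $v_j$. Differentiating a shift of the standard Gaussian row $g$ gives $\sum_kq_k\mathbb E[g_ka]=\sum_j\Lambda_jv_j$ in the model. Therefore (7), (a) and (E1) give

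$$\frac{G^\top a}n=\frac{\Xi a}n+\sum_j\Lambda_jv_j+\tilde O(n^{-1/2}), \tag{12}$$

$$\Xi^\top\frac{G^\top a}n=\gamma a+\sum_j\Lambda_j\Xi^\top v_j+\tilde O(\sqrt\gamma), \tag{13}$$

$$\Big\langle\frac{G^\top a}n,v_k\Big\rangle=\sqrt\gamma\,[aF(v_k)]+\sum_j\Lambda_j\langle v_j,v_k\rangle+\tilde O(n^{-1/2}). \tag{14}$$

Also $\|\Xi a/n\|=O(\sqrt\gamma)$. Thus $G^\top a/n$ can be added to the list with the parity of $a$, and (H1) is preserved.

For $a\in\{r,z,s_tr,s_tz\}$, the same is true of the larger vector $G^\top a/(n\sqrt\gamma)$. After (12)–(14) are divided by $\sqrt\gamma$, their errors are $\tilde O(d^{-1/2})$, $\tilde O(1)$ and $\tilde O(d^{-1/2})$, all of which (H1) permits. We need only check that $\Lambda_j/\sqrt\gamma$ still has the product parity.

- For $a=r$ or $a=z$, every $\Lambda_j$ is zero.
- For $a=s_tr$ or $a=s_tz$ and odd $v_j$, the statistic $\Lambda_j$ is even. It vanishes at $(0,0,0)$, where the centered variables $r,z$ are independent of $s_t$. So (9) gives $\Lambda_j=O(\sqrt\gamma)$.
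- For the same $a$ and even $v_j$, the statistic $\Lambda_j$ is odd. It vanishes at $(0,0,\chi)$, where $s_t$ does not involve $Y_j$. So (10) gives $\Lambda_j=\tilde O(\sqrt\gamma\,\eta)$.

**Step 6: Completing one iteration.** By (11), $\sqrt\gamma\,\kappa^\circ=\tilde O(\eta)$, and hence $\kappa^\circ=\tilde O(1)$. The four scalar components of $\mathbf b$ are

$$\frac{[r]}{\sqrt\gamma}-\kappa^\circ[sz],\qquad\frac{[zr]}{\sqrt\gamma}-\kappa^\circ[sz^2],\qquad\frac{[sr]}{\sqrt\gamma}-\kappa^\circ[z],\qquad\kappa^\circ(1-[z^2]).$$

All four are $\tilde O(\eta)$. The two vector components are

$$\frac{G^\top r-\sqrt\gamma\,\kappa^\circ\,G^\top(sz)}{n\sqrt\gamma},\qquad\frac{G^\top(sr)-\sqrt\gamma\,\kappa^\circ\,G^\top z}{n\sqrt\gamma}.$$

By Step 5, they are even and odd respectively. So the first three blocks of $\mathbf b$ are even and the last three are odd. Both $\Sigma^{-1}$ and $Z^\top Z/n$ preserve this pattern. The output of (5) therefore has $\alpha,\kappa=\tilde O(\eta)$ and an odd vector $\beta$ of norm $O(1)$.

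Lemmas A.1 and A.2 give $\|Z^\top Z/n-\Sigma\|=\tilde O(\sqrt\gamma)$. Hence the HFA update is well defined, and (5) contracts by a factor at most $d^{-\delta/3}$ per step. Its output is within $n^{-10}$ of the exact solution and within $o(1)$ of $\Sigma^{-1}\mathbf b$. In particular,

$$\beta=\frac{G^\top(s_tr)}{n\sqrt\gamma}+(\text{a multiple of }\bar w_t)+o(1).$$

The left queries made before $s_tr$ lie in $V_{t-1}$, and there are none if $t=0$. On the two cells into which $s_t$ splits an earlier cell, the coefficient of $r$ in $s_tr$ is $+1$ and $-1$. By (8), $s_tr$ is at distance at least $c\sqrt n$ from the earlier left span. By (E2), $\beta$ is at distance at least $c'$ from $\operatorname{span}(\bar w_0,\dots,\bar w_t)$.

Thus $c'\le\|\beta\|\le C$, and normalizing $\beta$ preserves (H1) and extends (H2). Together with (11), this proves both estimates of Proposition 5.3, with $c_t=2\sqrt{2/\pi}\,\phi(b)/\|\beta\|$.

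Finally, suppose $\eta_{t+1}\le\sqrt\gamma\log^3n$. Since $\eta_{t+1}\ge\eta_t$, all earlier parity bounds remain valid. The vector $f_{t+1}-\Gamma\bar w_{t+1}-P_{t+1}$ lies in $V_t$ and has norm $\tilde O(1)$ by (7) and (H1). So (8) gives the bound in (H3). It also shows that the coefficients of $f_{t+1}$ on each cell meet the conditions of (E4).

The exact HFA signs can differ from $\operatorname{sgn}f_{t+1}$ only where $|f_{t+1}|\le n^{-2}$. By (E4), there are at most $J$ such rows, so some continuation of the advice string reproduces the exact signs. This extends (H3) and completes the induction. ∎

### D.3 Convergence at the Finite-sample Level

*Proof of Theorem 5.1.* Work on the events of Propositions 5.2 and 5.3, with $T=\lceil3/\delta\rceil$. We may also assume $|\kappa_0|\ge d^{-1/2}/\log d$, which has probability $1-o(1)$. Then $\eta_0\le2|\kappa_0|\log d$.

**Stage 1.** While $\eta_t\le\sqrt\gamma\log^3n$, Proposition 5.3 gives by induction

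$$|\kappa_{t+1}|\ge d^{\delta/3}|\kappa_t|,\qquad\eta_{t+1}=(1+o(1))|\kappa_{t+1}|,\qquad\alpha_{t+1}=o(1).$$

The threshold is therefore exceeded at some $t\le T$, possibly $t=0$. At the first such time, $|\kappa_t|\ge\frac12\zeta\log n$ and $\alpha_t=o(1)$. Hence $|\rho^t|/\zeta\to\infty$ and $|\tau^t|\le1$. By oddness, assume $\rho^t>0$.

**Stage 2.** The slope of $M(u^t)$ has norm at least $c\rho^t$, while $\|M_n(u^t)-M(u^t)\|\le C\zeta$. The next pair $(\rho,\tau)$ is therefore within $o(1)$ of the compact set $\mathcal K$ from Appendix C. Near $\mathcal K$, the map $\mathcal T$ is uniformly continuous and each sample step differs from it by $O(\zeta)$. Population orbits in $\mathcal K$ approach $(1,b)$ uniformly. After a bounded number of further iterations, $e_t=\|u^t-u^*\|$ is thus below any prescribed positive constant.

**Stage 3.** Now $e_{t+1}\le C(e_t+\zeta)e_t+C\sigma\sqrt\gamma$, and $\zeta\le n^{-c}$ for some $c=c(\delta)>0$. After $\log_2\log n+O(1)$ iterations, $e_t\le n^{-c'}$. After $O(1)$ more, $e_t\le n^{-10}+2C\sigma\sqrt\gamma$, and this bound persists. Proposition 5.2 gives the same bound for $\ell^t-\ell^*$. This proves the theorem for fixed $\sigma>0$.

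If $\sigma=0$, then with probability $1-o(1)$ we have $\min_i|u^*(x_i)|\ge n^{-2}$ and $\max_i\|\tilde x_i\|\le n$. An error of $n^{-10}$ then gives the true partition. The next iterate is exactly $(\ell^*,u^*)$, which is a fixed point. ∎
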